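\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{algorithm}{Algorithm}[section]
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\bigskip}
\newcommand{\T}{\mathcal{T}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\rej}{\mathsf{rej}}

\begin{document}

\title{\Large\bf Termination of General Logic Programs for Moded and Typed
Queries: An Exact Characterization of Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen and De Schreye characterized non-termination for a moded query by an
infinite symbolic derivation that has a sequence of loop goals and no infinite
chain of substitutions for an input variable. This characterization can fail
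when an input variable reaches a negative subgoal, and its journal version
excludes that case. We establish it for all general logic programs under
Prolog's left-most, depth-first strategy, with inputs ranging over any regular
set of ground terms over a finite signature. Our symbolic tree is computable,
and we determine how much case splitting such a tree needs. The number of nodes
that share a sequence of evaluation steps is at most an invariant
$\tau\in\{1,2,\ldots,\infty\}$, computable from the set of inputs. It also
grows no faster than any prescribed positive, non-decreasing, unbounded
computable function. For a fixed program over the given signature, no tree that
follows evaluation step by step and satisfies the characterization can keep
this number below $\tau$. Finally, we obtain a loop checking algorithm whose
answer {\em terminating} is always correct and which flags every
non-terminating query once its repetition number is large enough.
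\end{abstract}

\section{Introduction}
\label{intro}

Can one symbolic derivation tree tell us whether a logic program terminates on
infinitely many inputs? Shen and De Schreye \cite{SD05} proposed such a tree for
{\em moded queries} like $p(\mathcal I)$, in which $\mathcal I$ stands for every
ground term. They replace $\mathcal I$ by an {\em input variable} $I$ and
evaluate $p(I)$. Their main theorem says that the program fails to terminate for
the moded query if and only if the resulting tree has an infinite derivation
with (i) an infinite sequence of loop goals and (ii) no infinite chain of
substitutions $I/f_1(\ldots Y_1\ldots)$, $Y_1/f_2(\ldots Y_2\ldots)$, \ldots\
for an input variable.

Negation is an obstacle to this theorem. Consider the program
\[
P_0:\qquad p(X)\leftarrow\neg q(X),\,p(X).\qquad q(a).\qquad r(b).
\]
The atom $q(I)$ succeeds, so $\neg q(I)$ fails and the tree for $p(I)$ is
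finite. Yet $p(b)$ loops. The other implication fails as well (Example
\ref{ex-converse}). The journal version, by Shen, De Schreye and Voets
\cite[Theorem 4.3]{SDV09}, assumes that no selected negative subgoal contains a
variable, not even an input variable. This rules out applying a negative test to
an unknown input.

The natural repair is to record disequations such as $I\neq a$ and to discard
derivations whose constraints are unsatisfiable. It does not suffice. Consider
\[
P_1:\qquad p(X)\leftarrow q(X,a).\qquad
q(X,N)\leftarrow\neg eq(X,N),\,q(X,f(N)).\qquad eq(Z,Z).
\]
This program terminates for every input $f^n(a)$. However, it has an infinite
symbolic derivation that never binds $I$ and collects $I\neq a$, $I\neq f(a)$,
\ldots. Every finite part of this derivation is followed by some input, but no
input follows all of it. To restore the theorem we must sometimes instantiate
inputs that the program leaves unbound. Enumerating all inputs first would
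achieve this, but would give up the symbolic representation. The question is
therefore how few cases have to be distinguished.

In this paper we answer this question. We work over a finite signature with
Prolog's strategy. We also allow the inputs to range over any regular set $\T$
of ground tuples; typed queries are among the open problems listed in
\cite{SD05}. Call the number of nodes that share one sequence of evaluation
steps the {\em width} at that sequence.
\begin{enumerate}
\item For every general logic program there is a computable tree for which
conditions (i) and (ii) characterize non-termination (Theorem \ref{main}). Under
the assumption of \cite{SDV09} it involves no case splitting, and we recover the
theorem proved there.
\item The width of this tree is at most a number $\tau(\T)$ that can be computed
from $\T$. For instance, $\tau=m$ for $m$ lists over a finite alphabet. Even
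when $\tau=\infty$, the width can be made to grow as slowly as any given
positive, non-decreasing, unbounded computable function.
\item These bounds are optimal in the worst case. For a fixed program over the
signature, every tree that follows evaluation step by step and satisfies the
characterization has width at least $\tau(\T)$, whatever constraints it uses
(Theorem \ref{lower}).
\end{enumerate}

Section \ref{pre} fixes the evaluation mechanism. Section \ref{char} proves the
characterization and its optimality, and Section \ref{test} turns it into a
termination test. Section \ref{related} discusses earlier work, and Section
\ref{concl} concludes.

\section{Preliminaries}
\label{pre}

We use the terminology of \cite{Ll87}. A general logic program $P$ is a list of
clauses $C_1,\ldots,C_e$ whose bodies may contain negative literals. We fix a
finite signature $\Sigma$ that has a constant and contains the function symbols
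and constants of $P$ and of the query. Its set of ground terms is $HU$.
Variables are of two kinds, {\em ordinary} and {\em input} variables. Clauses
contain only ordinary ones.

An {\em input} is a term $\inp(t_1,\ldots,t_m)$ with all $t_i\in HU$, where
$\inp$ is a new symbol of arity $m\geq1$. A {\em type} is a non-empty set of
inputs accepted by a finite tree automaton. A {\em typed query} $Q$ consists of
a type $\T$ and an atom $A_0=p(I_1,\ldots,I_m,T_1,\ldots,T_n)$, where the $I_i$
are distinct input variables and the terms $T_j$ contain no input variables. For
$t=\inp(t_1,\ldots,t_m)\in\T$, the concrete query $Q(t)$ is $A_0$ with each
$I_i$ replaced by $t_i$. The query is {\em moded} if $\T$ contains all inputs.

Concrete queries are evaluated by generalized SLDNF-trees \cite{SYY03}. The
left-most literal is selected. For a selected literal $\neg A$, a subsidiary
tree for $A$ is searched depth-first up to its first success. A derivation may
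descend into a subsidiary tree. As in Prolog, we apply this rule even when $A$
is not ground, and return no bindings; for non-floundering queries this makes no
difference. The program {\em terminates for $Q$} if no $Q(t)$ with $t\in\T$ has
an infinite derivation. For moded queries over the signature of $P$, this is the
definition in \cite{SD05}.

It will be convenient to lay out the search of a subsidiary tree as a sequence
of steps. A {\em task} $(G,i)$ is a goal $G$ for which the clauses
$C_i,\ldots,C_e$ remain to be tried. A {\em state} is a sequence
$\langle G_{\rm top};F_1,\ldots,F_d\rangle$ with $d\geq0$, where $G_{\rm top}$
is a goal and each $F_j$ is a list of tasks. The {\em current goal} is
$G_{\rm top}$ if $d=0$, and otherwise the goal of the first task of $F_d$, if
there is one. Ordinary variables are local to each goal. The steps are as
follows.
\begin{enumerate}
\item Let $d=0$. If the selected literal is an atom that unifies with the head
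of a fresh copy of $C_i$, the step $\res_i$ replaces $G_{\rm top}$ by the
resolvent. Any such $i$ may be chosen.
\item Let $d>0$ and let $F_d$ begin with $(G,i)$, where $i\leq e$ and $G$ begins
with an atom. If the atom unifies with the head of a fresh copy of $C_i$, giving
the resolvent $G'$, the step $\res_i$ replaces the task by $(G',1),(G,i+1)$.
Otherwise the step $\rej_i$ replaces it by $(G,i+1)$.
\item If $d>0$ and $F_d$ begins with $(G,e+1)$, this task is deleted.
\item If the current goal begins with $\neg A$, a new list $F_{d+1}$ with the
single task $(\leftarrow A,1)$ is added.
\item If $d>0$ and $F_d$ is empty, then $F_d$ is removed, and the negative
literal that begins the new current goal is deleted.
\item If $d>1$ and the current goal is empty, then $F_d$ and the first task of
$F_{d-1}$ are removed.
\end{enumerate}
A {\em run} of a concrete query $A$ is a finite or infinite sequence of steps
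from $\langle\leftarrow A\rangle$. Its {\em trace} is the sequence of names of
these steps, where steps 3--6 are named by their numbers. The query and the
trace determine the run up to renaming. An atom resolved in a run is an {\em
ancestor} of the literals that this step introduces, and of all their
descendants. Here the atom $A$ in step 4 counts as a child of $\neg A$.

\begin{lemma}
\label{runs}
A concrete query has an infinite derivation if and only if it has an infinite
run. Every infinite run has infinitely many resolution steps such that the atom
selected in each is an ancestor of the atom selected in the next.
\end{lemma}

\begin{proof}
Resolution steps and steps 4 and 5 each create a goal of the generalized
SLDNF-tree. Every other step decreases $d+\sum(e+2-i)$, where the sum is over
all tasks $(G,i)$. So an infinite run creates infinitely many goals. A goal has
at most $\max(e,2)$ children, and K\"onig's lemma gives an infinite derivation
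among the created goals. Conversely, if all runs are finite, there are finitely
many of them, again by K\"onig's lemma. They complete the search of every
subsidiary tree, so the generalized SLDNF-tree is finite.

Now take an infinite derivation among the goals created by a run, and follow
each literal occurrence along it until it is selected. Each step of the
derivation selects a different occurrence. Under the parent relation the
occurrences therefore form an infinite, finitely branching tree. Take an
infinite path in it. Each member of the path has a child, so it is selected, and
the child of a negative literal is an atom. The atoms on the path give the
required steps.
\end{proof}

Let $\Delta$ be the finite alphabet of pairs $(f,j)$ with
$f\in\Sigma\cup\{\inp\}$ and $1\leq j\leq{\rm arity}(f)$. Every term {\em
contains} the empty word $\varepsilon$, and $f(s_1,\ldots,s_n)$ contains
$(f,j)\alpha$ if $s_j$ contains $\alpha$. The {\em height} of a term is the
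length of the longest word it contains. For $\alpha\in\Delta^*$, let $z_\alpha$
be the most general term containing $\alpha$. Thus a term contains $\alpha$ if
and only if it is an instance of $z_\alpha$. We write $[u]$ for the set of
ground instances of $u$, and $\pi|k$ for the prefix of length $k$ of a word
$\pi$.

We use the following known results.
\begin{itemize}
\item Every infinite sequence of words over a finite alphabet has an infinite
subsequence in which each word is obtained from the next by deleting zero or
more letters \cite{Hi52}.
\item The first-order theory of ground terms over a finite signature, with
equality and membership in regular tree languages, is decidable \cite{CD94}.
\item The monadic second-order (MSO) theory of the tree $\Delta^*$ is decidable
\cite{Ra69}. A satisfiable MSO formula $\varphi(Y)$ is satisfied by a regular
set $Y\subseteq\Delta^*$, and an automaton for one can be computed \cite{Ra72}.
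\end{itemize}

\section{Characterizing Termination for Moded and Typed Queries}
\label{char}

Fix a program $P$ and a typed query $Q$ with type $\T$. The program $P_0$ showed
that the tree of \cite{SD05} can miss an infinite derivation. It can also
contain a spurious one.

\begin{example}
\label{ex-converse}
{\em Consider the program
\[
\begin{array}{lll}
P_2: & p(X)\leftarrow\neg q(X),\,\neg r(X),\,p(X).\quad & eq(Z,Z).\\
     & q(X)\leftarrow\neg eq(X,a). & r(X)\leftarrow\neg eq(X,b).
\end{array}
\]
Both $eq(I,a)$ and $eq(I,b)$ succeed. Hence $\neg q(I)$ and $\neg r(I)$ succeed
without binding $I$, and $p(I)$ calls itself forever, satisfying (i) and (ii).
But $P_2$ terminates for $p(\mathcal I)$, because no term equals both $a$ and
$b$.}
\end{example}

\subsection{Moded Trees}

We first describe the inputs that follow a given finite trace. A {\em pattern}
is a term with root $\inp$ whose arguments are built from $\Sigma$ and input
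variables.

\begin{definition}
\label{symbolic}
{\em We define the {\em symbolic traces} $w$ by induction. Each has a state
$\sigma_w$, a pattern $u_w$ that contains all input variables of $\sigma_w$, and
a list $E_w$ of excluded patterns. For the empty trace these are
$\langle\leftarrow A_0\rangle$, $\inp(I_1,\ldots,I_m)$ and the empty list.

Steps 3--6 apply as before and leave $u_w$ and $E_w$ unchanged. For steps 1 and
2, let $A$ be the selected atom and $H$ the head of a fresh copy of $C_i$. If
they unify when all variables are treated alike, let $\theta$ be an mgu,
followed by a renaming that makes the variables of $u_w\theta$ input variables
and all others ordinary.
\begin{itemize}
\item The step $\res_i$ is allowed if $\theta$ exists. The resolvent is formed
with $\theta$, and the pattern becomes $u_w\theta$. The bindings of $\theta$ for
input variables are also applied to every other goal in the new state. The list
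$E_w$ is unchanged.
\item The step $\rej_i$ is always allowed in the situation of step 2, and keeps
the pattern. If $\theta$ exists, $u_w\theta$ is appended to $E_w$.
\end{itemize}
Let $\nu(w)$ be the length of $E_w$, and put
\[
S_w=(\T\cap[u_w])\setminus\bigcup_{v\in E_w}[v].
\]
The trace $w$ is {\em feasible} if $S_w\neq\emptyset$.}
\end{definition}

Note that bindings of input variables survive both backtracking and negation.
As $w$ is extended, $S_w$ can only shrink and $\nu(w)$ can only grow.

\begin{lemma}
\label{lift}
Let $t\in\T$. Then $Q(t)$ has a run with the finite trace $w$ if and only if $w$
is a symbolic trace and $t\in S_w$. In that case the run ends in
$\sigma_w\gamma$, up to renaming, where $\gamma$ is the substitution for the
variables of $u_w$ with $u_w\gamma=t$.
\end{lemma}

\begin{proof}
We use induction on $w$. The empty trace is clear. Steps 3--6 do not inspect
terms, so they act alike on $\sigma_w$ and $\sigma_w\gamma$. For steps 1 and 2,
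a symbolic resolution intersects $S_w$ with $[u_w\theta]$, and a symbolic
rejection removes $[u_w\theta]$ if $\theta$ exists. It is therefore enough to
show that $A\gamma$ and $H$ unify exactly when $\theta$ exists and
$t\in[u_w\theta]$, and that the new states then correspond. Let $V$ be the set
of variables of $u_w$, of the current goal and of the copy of $C_i$.

Suppose that $\mu$ unifies $A\gamma$ and $H$. Then $\gamma\mu$ unifies $A$ and
$H$. So $\theta$ exists, and $\gamma\mu=\theta\eta$ on $V$ for some $\eta$. In
particular $t=u_w\theta\eta$.

Conversely, let $t=u_w\theta\gamma'$, where $\gamma'$ binds just the variables
of $u_w\theta$. Put $X\mu_0=X\theta\gamma'$ for the ordinary variables $X\in V$.
Then $\gamma\mu_0=\theta\gamma'$ on $V$, so $\mu_0$ unifies $A\gamma$ and $H$.
For any unifier $\mu$, the substitution $\eta$ above agrees with $\gamma'$ on
the variables of $u_w\theta$. Hence $X\mu=X\theta\gamma'\eta=X\mu_0\eta$ for
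ordinary $X\in V$, and $\mu_0$ is most general. The concrete resolvent is thus
the symbolic resolvent instantiated by $\gamma'$. The other goals correspond
because $\gamma=\theta\gamma'$ on the variables of $u_w$.
\end{proof}

The next definition is deliberately liberal, since our lower bound will apply to
every tree that meets it.

\begin{definition}
\label{modedtree}
{\em A {\em moded tree} for $P$ and $Q$ is a rooted tree in which each node
carries a symbolic trace $w$ and a pattern that is an instance $u_w\rho$ of
$u_w$. The state at the node is $\sigma_w\rho$. A path from the root is called a
{\em derivation}. We require the following.
\begin{itemize}
\item[(a)] The root has the empty trace. The trace of a child extends that of
its parent by one step, and its pattern is an instance of its parent's pattern.
\item[(b)] For every $t\in\T$ and every run of $Q(t)$, there is a derivation
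with the same trace all of whose patterns have $t$ as an instance.
\end{itemize}
A run related to a derivation as in (b) is a {\em moded instance} of that
derivation. The {\em width at $w$} is the number of nodes with trace $w$. The
{\em width} of the tree is the supremum of these numbers.}
\end{definition}

Nodes may carry further constraints of any kind; the definition ignores them.
The simplest moded tree is the {\em trace tree}. It has one node, with pattern
$u_w$, for each feasible trace $w$. Every moded tree has at least one node for
each feasible trace, so width measures the cost relative to the trace tree.

We now state the two conditions of \cite{SD05} for an infinite derivation $D$ in
a moded tree. The {\em symbol string} of an atom lists its symbols from left to
right, with all variables replaced by one special letter. An atom {\em loops
into} another if its symbol string is obtained from the other's by deleting zero
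or more letters. For $r\leq\omega$, an {\em $r$-loop} is a sequence of $r$ nodes
of a derivation, all left by the same step $\res_i$, such that the selected atom
at each node is an ancestor of the next one and loops into it. Each goal in the
sequence is thus a {\em loop goal} of the preceding one. Subsequences of loops
are loops.

Let $u_0,u_1,\ldots$ be the patterns along $D$, with $u_{n+1}=u_n\theta_n$. An
{\em infinite chain of substitutions} is a sequence of variables $Y_n$ of $u_n$
such that $Y_{n+1}$ occurs in $Y_n\theta_n$ for all $n$, and $Y_n\theta_n$ is
not a variable for infinitely many $n$. The conditions are:
\begin{itemize}
\item[(i)] $D$ contains an $\omega$-loop;
\item[(ii)] $D$ contains no infinite chain of substitutions.
\end{itemize}

\begin{lemma}
\label{chains}
Let $D$ be an infinite derivation in a moded tree.
\begin{enumerate}
\item $D$ satisfies (i).
\item $D$ satisfies (ii) if and only if its patterns have bounded height, if and
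only if from some point on its patterns are variants of one another.
\item If $D$ violates (ii), there is a word $\pi\in\Delta^\omega$ such that each
$\pi|k$ is contained in all but finitely many patterns of $D$.
\item If $D$ has a moded instance, it satisfies (ii).
\end{enumerate}
\end{lemma}

\begin{proof}
The proof of the second statement of Lemma \ref{runs} does not inspect terms, so
it applies to $D$. Infinitely many of the resulting steps use the same clause.
Applying Higman's lemma to the symbol strings of their selected atoms gives
part 1.

A word contained in $u_n$ is contained in all later patterns. If the heights are
unbounded, K\"onig's lemma therefore gives a word $\pi$ as in part 3. Follow
$\pi$ in the finite term $u_n$ for as long as possible. We stop at a variable
$Y_n$, since an instance of $u_n$ contains a longer prefix of $\pi$. The
variables $Y_n$ form an infinite chain. Conversely, along an infinite chain the
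$Y_n$ occur at unbounded depths. Next, there are only finitely many patterns of
bounded height up to renaming, and terms that are instances of each other are
variants. So the heights are bounded exactly when the patterns are eventually
variants. This proves parts 2 and 3. Part 4 holds because a pattern is never
higher than its instances.
\end{proof}

The converse of part 4 is the difficulty. The program $P_1$ shows that it fails
for the trace tree.

\subsection{The Spine Number of a Type}

To force a term to be large, it is enough to instantiate it along one path. The
following number says how many paths we need to have available.

\begin{definition}
\label{spine}
{\em A set $\Pi\subseteq\Delta^\omega$ is a {\em spine set} of $\T$ if, for every
$k$, all but finitely many $t\in\T$ contain $\pi|k$ for some $\pi\in\Pi$. The
{\em spine number} $\tau(\T)$ is the least size of a non-empty finite spine set,
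or $\infty$ if there is none.}
\end{definition}

The set $\Delta^\omega$ is always a spine set, because only finitely many inputs
have height less than $k$.

\begin{example}
\label{ex-tau}
{\em Call $\pi\in\Delta^\omega$ {\em forced} if, for every $k$, there are
infinitely many $t\in\T$ all of whose words of length $k+1$ begin with $\pi|k$.
A finite spine set contains every forced word $\pi$. Otherwise we could choose
$k$ so that $\pi|k$ is a prefix of none of its members, and Definition
\ref{spine} would fail for $k+1$.

For a moded query, every infinite word that has the symbol $\inp$ in its first
letter and nowhere else is forced. To see this, replace the variables of
$z_{\pi|n}$ by a constant, for $n>k+1$. These words together form a spine set.
Hence
\[
\tau=\begin{cases}
1 & \text{if $\Sigma$ has only constants,}\\
m & \text{if $\Sigma$ has exactly one non-constant symbol, and it is unary,}\\
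\infty & \text{otherwise.}
\end{cases}
\]
If $\T$ consists of all $m$-tuples of lists over a non-empty finite set of
constants, the $m$ words that run along the tails of the lists are forced and
form a spine set. So $\tau=m$.}
\end{example}

\begin{lemma}
\label{compute}
The number $\tau(\T)$ can be computed from an automaton for $\T$. If it is
finite, one can also compute an automaton for the set of finite prefixes of some
spine set of size $\tau(\T)$.
\end{lemma}

\begin{proof}
Take a bottom-up automaton for $\T$ in which every state is reached by some
ground term. Call an infinite term {\em admissible} if its positions can be
labelled with states according to the transitions, with an accepting state at
the root. We claim that a finite set $\Pi$ is a spine set if and only if every
admissible infinite term contains all prefixes of some $\pi\in\Pi$.

Suppose that an admissible infinite term $s$ does not. Since $\Pi$ is finite,
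there is a $k$ such that $s$ contains no $\pi|k$ with $\pi\in\Pi$. For $n\geq k$,
replace the subterms of $s$ at depth $n$ by finite ground terms that reach the
same states. We obtain members of $\T$ of unbounded height that contain no
$\pi|k$. So $\Pi$ is not a spine set. Conversely, suppose that infinitely many
members of $\T$ contain no $\pi|k$. Their heights are unbounded. Label each with
an accepting run of the automaton. By a diagonal argument, a subsequence of
these labelled terms converges level by level to an admissible infinite term
that contains no $\pi|k$. This proves the claim.

The condition in the claim can be written in MSO over $\Delta^*$. Represent a
term by the set of words it contains, each marked with the symbol and the state
at the position to which it leads. Represent $\Pi$ by its set $Y$ of finite
prefixes. This is a non-empty prefix-closed set in which every word has a
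successor. Such a set has finitely many infinite branches if and only if only
finitely many of its words have more than one successor in it. It has at most
$c$ infinite branches if and only if it has no $c+1$ pairwise incomparable
words. Finiteness and being an infinite branch are MSO-definable. Thus
``$\tau(\T)<\infty$'' and each statement ``$\tau(\T)\leq c$'' are MSO sentences
of the form $\exists Y\varphi(Y)$. We decide the first by \cite{Ra69}. If it
holds, we find the least $c$, and obtain a regular $Y$ by \cite{Ra72}.
\end{proof}

\subsection{The Characterization and Its Optimality}

We can now prove the main result.

\begin{theorem}
\label{main}
Let $P$ be a general logic program and $Q$ a typed query with type $\T$. Let
$h:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded, with
$h(0)=1$. There is a finitely branching moded tree $MT$, computable node by node
from $P$, $Q$ and $h$, with the following properties.
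\begin{enumerate}
\item An infinite derivation of $MT$ has a moded instance if and only if it
satisfies (i) and (ii).
\item Only feasible traces occur in $MT$, and its width at $w$ is at most
\[
\min\{\tau(\T),\,h(\nu(w))\}.
\]
If $\nu(w)=0$, the node with trace $w$ has the pattern $u_w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi$ be the spine set given by Lemma \ref{compute} if $\tau(\T)$ is finite,
and let $\Pi=\Delta^\omega$ otherwise. Let $L$ be its decidable set of finite
prefixes. Say that $\beta\in L$ is {\em deepest for $t$} if $t$ contains $\beta$
and contains no longer word of $L$. Every input has a deepest word. Definition
\ref{spine}, applied with $k=|\beta|+1$, gives:
\begin{equation}
\label{finite}
\text{each $\beta\in L$ is deepest for only finitely many $t\in\T$.}
\end{equation}

{\em Construction.} Put $b=\max(2,|\Delta|)$ and
$k(w)=\lfloor\log_b h(\nu(w))\rfloor$. For a symbolic trace $w$, let $B_w$
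consist of the words $\beta\in L$ with $|\beta|\leq k(w)$ for which there is a
$t\in S_w$ such that
\[
t\text{ contains }\beta,\quad\text{and}\quad
|\beta|=k(w)\ \text{ or }\ \beta\text{ is deepest for }t.
\]
Let $M_w$ be the set of members of $B_w$ that have no proper prefix in $B_w$. A
word with a prefix in $B_w$ has exactly one prefix in $M_w$. The nodes of $MT$
are the pairs $(w,\beta)$ with $\beta\in M_w$. The pattern of $(w,\beta)$ is the
most general common instance of $u_w$ and $z_\beta$. It exists because the
witness $t$ is a common instance. If $\nu(w)=0$ and $w$ is feasible, then
$k(w)=0$ and $M_w=\{\varepsilon\}$, so the pattern is $u_w$. In particular there
is a single root.

Let $w'$ extend $w$ by one step, and let $\beta'\in M_{w'}$ have the witness
$t\in S_{w'}\subseteq S_w$. If $|\beta'|\geq k(w)$, then $\beta'|k(w)$ lies in
$B_w$. Otherwise $|\beta'|<k(w)\leq k(w')$, so $\beta'$ is deepest for $t$ and
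lies in $B_w$ itself. In both cases $\beta'$ has exactly one prefix
$\beta\in M_w$. We make $(w,\beta)$ the parent of $(w',\beta')$. The pattern of
the child is a common instance of $u_w$ and $z_\beta$, so it is an instance of
the pattern of the parent. This gives Definition \ref{modedtree}(a).

For (b), take a run of $Q(t)$ and fix a deepest word $\alpha$ for $t$. For each
finite prefix $w$ of the trace we have $t\in S_w$ by Lemma \ref{lift}. Then
$\alpha\in B_w$ if $|\alpha|<k(w)$, and $\alpha|k(w)\in B_w$ otherwise. So
$\alpha$ has a unique prefix $\beta_w\in M_w$. By uniqueness the nodes
$(w,\beta_w)$ form a derivation. The input $t$ is an instance of $u_w$ and of
$z_{\beta_w}$, and hence of each pattern on this derivation.

{\em Computability.} The statement $\beta\in B_w$ is a first-order sentence
about ground terms with membership in $\T$. Indeed, $t\in[u]$ is an existential
formula, and ``$t$ contains $\beta$'' means $t\in[z_\beta]$. ``Deepest'' adds
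that $t$ contains none of the finitely many words of $L$ of length $|\beta|+1$.
By \cite{CD94} we can compute $M_w$. A symbolic trace has finitely many one-step
extensions, so we can compute the finite list of children of any node.

{\em Width.} The set $M_w$ is empty unless $w$ is feasible. Its words are
pairwise incomparable under the prefix order and have length at most $k(w)$. So
there are at most $b^{k(w)}\leq h(\nu(w))$ of them. Also, no two of them are
prefixes of the same member of $\Pi$, so there are at most $\tau(\T)$. This
proves part 2.

{\em Moded instances.} One direction of part 1 is Lemma \ref{chains}. For the
other, let $D$ be an infinite derivation $(w_0,\beta_0),(w_1,\beta_1),\ldots$
that satisfies (ii). Its patterns have bounded height. The $n$-th pattern
contains $\beta_n$, and $\beta_n$ is a prefix of $\beta_{n+1}$. So $\beta_n$ is
eventually a fixed word $\beta$. The terms $u_{w_n}$ also have bounded height,
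and each is an instance of the previous one. So $[u_{w_n}]$ is eventually
constant. We show that some $t$ contains $\beta$ and lies in every $S_{w_n}$.
\begin{itemize}
\item Suppose that $\nu(w_n)$ is bounded. Then $E_{w_n}$ is eventually constant,
and so is $S_{w_n}$. For large $n$, any witness for $\beta\in B_{w_n}$ will do.
\item Suppose that $\nu(w_n)$ is unbounded. Then $k(w_n)>|\beta|$ for all large
$n$. Since $\beta\in B_{w_n}$, the set $S_{w_n}$ then contains an input for which
$\beta$ is deepest. By (\ref{finite}) there are only finitely many such inputs,
so one of them lies in infinitely many $S_{w_n}$. These sets decrease, so it
lies in all of them.
\end{itemize}
By Lemma \ref{lift}, $Q(t)$ has a run with trace $w_n$ for every $n$. These runs
extend one another and form an infinite run. Since $t$ is an instance of every
$u_{w_n}$ and every $z_{\beta_n}$, this run is a moded instance of $D$.
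\end{proof}

\begin{corollary}[Characterization for a typed query]
\label{cor}
$P$ terminates for $Q$ if and only if $MT$ has no infinite derivation that
satisfies (i) and (ii). Moreover, $MT$ is finite if and only if the runs of the
queries $Q(t)$, $t\in\T$, have a common bound on their length.
\end{corollary}

\begin{proof}
By Lemma \ref{runs} and Definition \ref{modedtree}(b), $P$ fails to terminate
exactly when some infinite derivation of $MT$ has a moded instance. Now apply
part 1 of Theorem \ref{main}. By part 2, $MT$ is finite exactly when there are
finitely many feasible traces. By Lemma \ref{lift}, this means that the runs
have bounded length.
\end{proof}

\noindent{\bf Remark:} Suppose that no feasible trace selects a negative literal
containing an input variable, as is the case under the assumption of
\cite{SDV09}. Then no task contains an input variable. A rejection for which
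$\theta$ exists would exclude a variant of $u_w$, so it is not feasible. Hence
$\nu(w)=0$ for all feasible $w$, and $MT$ is the trace tree. For a moded query
covered by \cite{SDV09}, this is the tree used there, with the search of each
subsidiary tree written out as a path. So Corollary \ref{cor} contains the
characterization of \cite{SDV09}.

\begin{example}
\label{ex-main}
{\em Take the moded query $p(\mathcal I)$ over the signature of each program.

For $P_0$, the trace that rejects the clause $q(a)$ every time is followed by
$p(b)$. It gives an infinite derivation of $MT$ that satisfies (i) and (ii). For
$P_2$, both inputs have only finite runs, and $MT$ is finite.

For $P_1$ we have $\tau=1$ and $b=2$, and the spine is
$\pi=(\inp,1)(f,1)(f,1)\cdots$. Choose $h(n)=2^n$. There is one infinite trace
with feasible prefixes. After $n\geq1$ rejections of $eq(Z,Z)$ along it, we have
$k(w)=n$ and $S_w=\{\inp(f^j(a)):j\geq n\}$. Thus $M_w=\{\pi|n\}$, and the
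pattern is $\inp(f^{n-1}(Y))$. The derivation violates (ii), and Corollary
\ref{cor} shows that $P_1$ terminates.}
\end{example}

The next theorem shows that the bound $\tau(\T)$ cannot be lowered. It applies
also to trees that are not computable, and to trees that satisfy only the
characterization in Corollary \ref{cor} and not part 1 of Theorem \ref{main}.

\begin{theorem}
\label{lower}
For every $\Sigma$ and $m$ there is a program $P^*$ over $\Sigma$ with the
following property. For every type $\T$, let $Q$ consist of $\T$ and
$p(I_1,\ldots,I_m)$. Then $P^*$ terminates for $Q$ without floundering, and
every moded tree for $P^*$ and $Q$ that has no infinite derivation satisfying
(i) and (ii) has width at least $\tau(\T)$.
\end{theorem}

\begin{proof}
If $\Sigma$ has only constants, then $\tau(\T)=1$ and the fact
$p(X_1,\ldots,X_m)$ will do. Otherwise choose a constant $a$ and a non-constant
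symbol $g$, and write $s(N)$ for $g(N,a,\ldots,a)$. Let $\bar X,\bar Y,\bar Z$ be
$m$-tuples of distinct variables. The program $P^*$ is
\[
\begin{array}{l}
p(\bar X)\leftarrow q(\bar X,a).\\
q(\bar X,N)\leftarrow\neg small(\bar X,N),\ q(\bar X,s(N)).\\
small(\bar X,N)\leftarrow gen(Y_1,N),\ldots,gen(Y_m,N),\ eq(\bar X,\bar Y).\\
eq(\bar Z,\bar Z).\\
gen(f(U_1,\ldots,U_l),s(N))\leftarrow gen(U_1,N),\ldots,gen(U_l,N).
\end{array}
\]
The last line stands for one clause for each $f\in\Sigma$ of arity $l\geq0$.

By induction on $n$, the tree for $gen(Y,s^n(a))$ is finite, and its answers are
the ground terms of height less than $n$. So $small(t_1,\ldots,t_m,s^n(a))$ has
a finite tree, and succeeds exactly when all $t_i$ have height less than $n$.
Thus $P^*$ terminates on every input, and all selected negative literals are
ground.

The input affects the trace only when an $eq$ atom is tried against
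$eq(\bar Z,\bar Z)$. If some $t_i$ has height at least $n$, all these attempts
are rejected while $N$ takes the values $a,s(a),\ldots,s^n(a)$. Consequently
there is an infinite trace $w_\infty$ such that each finite prefix of $w_\infty$
is the trace of a run of all but finitely many inputs.

If $\T$ is finite, then $\tau(\T)=1$ and there is nothing more to prove. So let
$\T$ be infinite, and take a moded tree of finite width $c$ that has no infinite
derivation satisfying (i) and (ii). Let $R$ be the subtree of nodes whose traces
are prefixes of $w_\infty$. Each level of $R$ has between $1$ and $c$ nodes. So
$R$ has infinite derivations $D_1,\ldots,D_{c'}$, with $1\leq c'\leq c$, and no
others. By Lemma \ref{chains}, each $D_j$ satisfies (i). It therefore violates
(ii) and yields a word $\pi_j$ as in part 3 of that lemma.

Fix $k$. Choose a level $n$ at which the pattern on each $D_j$ contains
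$\pi_j|k$. By K\"onig's lemma, every other node of $R$ on level $n$ has only
finitely many descendants in $R$. Choose a level $n'\geq n$ that none of these
nodes or their descendants reach. All but finitely many $t\in\T$ have a run with
trace $w_\infty|n'$. By Definition \ref{modedtree}(b), such a run is a moded
instance of a derivation in $R$ that reaches level $n'$. This derivation meets
some $D_j$ on level $n$, so $t$ contains $\pi_j|k$. Hence
$\{\pi_1,\ldots,\pi_{c'}\}$ is a spine set, and $\tau(\T)\leq c$.
\end{proof}

Thus $\tau(\T)$ is exactly the width needed in the worst case. In particular,
consider moded queries over a signature with a symbol of arity at least two. By
Example \ref{ex-tau} and Theorem \ref{lower}, no constant width suffices for
$P^*$. By Theorem \ref{main}, width $h(\nu(w))$ suffices for every program,
however slowly $h$ grows.

\section{Testing Termination for Moded and Typed Queries}
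\label{test}

We now combine $MT$ with a loop check. An $r$-loop is {\em steady} if its first
and last patterns are variants. It is {\em consuming} if each of its patterns
after the first is a proper instance of the preceding one. The check below is
modelled on LP-check \cite{SD05,SDV09}.

\begin{algorithm}
\label{alg}
{\em Testing termination of $P$ for $Q$, given a repetition number $r\geq2$.
\begin{enumerate}
\item Build $MT$. Cut each derivation after the first resolution step that
completes a steady or a consuming $r$-loop.
\item Let $H(r)$ be the least height of a pattern of a steady $r$-loop that was
found, or $\infty$ if none was found.
\item If nothing was cut, return {\em terminating}. Otherwise return {\em most
likely non-terminating} if $H(r)<\infty$, and {\em most likely terminating} if
$H(r)=\infty$.
\end{enumerate}}
\end{algorithm}

\begin{theorem}
\label{algthm}
Let $P$ be a general logic program and $Q$ a typed query.
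\begin{enumerate}
\item Algorithm \ref{alg} halts. If it returns {\em terminating}, then $P$
terminates for $Q$.
\item If $P$ does not terminate for $Q$, then $H(r)$ is finite and constant for
all sufficiently large $r$. For these $r$ the answer is {\em most likely
non-terminating}.
\item If $P$ terminates for $Q$, then $H(r)\to\infty$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{chains}, every infinite derivation contains an $\omega$-loop. If
the derivation satisfies (ii), a late part of this loop is a steady $r$-loop.
Otherwise the pattern is properly instantiated infinitely often, and a
subsequence of the loop is a consuming $r$-loop. So every infinite derivation is
cut, and the remaining tree is finite by K\"onig's lemma. If nothing was cut,
$MT$ is finite and Corollary \ref{cor} applies. This proves part 1.

Along an infinite derivation that satisfies (ii), the height of the pattern is
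eventually constant. Let $H^*$ be the least such constant, or $\infty$ if there
is no such derivation. By Corollary \ref{cor}, $H^*$ is finite exactly when $P$
does not terminate for $Q$. It remains to show that $H(r)\to H^*$.

Let $K<H^*$ be an integer. The nodes whose patterns have height at most $K$ form
a subtree with no infinite derivation, so there are finitely many of them. An
$r$-loop has $r$ distinct nodes. Hence $H(r)>K$ for all large $r$.

Finally, suppose that $H^*$ is finite and is attained by $D$. The pattern is
properly instantiated only finitely often along $D$, say $c$ times. For $r>c+1$,
the derivation $D$ has no consuming $r$-loop. So it is cut at a steady one, and
$H(r)\leq H^*$.
\end{proof}

Part 1 does not hold for the algorithm of \cite{SD05}, which returns {\em
terminating} for $P_0$. Parts 2 and 3 give an exact form of the characterization
that mentions only finite trees: $P$ fails to terminate if and only if the
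computable sequence $H(2),H(3),\ldots$ has a finite limit.

\bigskip

\noindent{\bf Remark:} Part 3 does not say that the answer is eventually {\em
terminating} or {\em most likely terminating}. No algorithm can be eventually
right on both terminating and non-terminating queries. By the usual simulation
of Turing machines by definite programs, termination for moded queries is at
least as hard as totality, which is $\Pi^0_2$-complete. A set decided in the
limit is in $\Delta^0_2$ \cite{Sh59}.

\section{Related Work}
\label{related}

Generalized SLDNF-trees and loop goals come from \cite{SYY03}. Input variables
and condition (ii) come from \cite{SD05}. The closest result to Theorem
\ref{main} is Theorem 4.3 of \cite{SDV09}, which treats untyped moded queries
and forbids input variables in selected negative subgoals. Voets and De Schreye
\cite{VD09,VD11} use moded trees to obtain sufficient conditions for
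non-termination of definite programs, with or without integer arithmetic.
Marchiori \cite{Ma96} characterizes termination of general programs under
constructive negation, which is a different evaluation mechanism.

Symbolic evaluation with negative information is well established, and we claim
no novelty for Definition \ref{symbolic} or Lemma \ref{lift}. Schneider-Kamp,
Giesl, Str\"oder, Serebrenik and Thiemann \cite{SGSST10} evaluate abstract
Prolog states with non-unifiability constraints in order to prove termination in
the presence of cut. Our symbolic steps follow their evaluation rule. Mesnard,
Payet and Vidal \cite{MPV20} use negative constraints to ensure that a generated
test follows a prescribed finite trace. The perfect process trees of Gl\"uck and
Klimov \cite{GK93} also aim at feasibility of finite paths. Sets of the form
$[u]\setminus\bigcup[v]$, and their analysis by splitting over the signature,
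were studied by Lassez and Marriott \cite{LM87}. As $P_1$ shows, feasibility of
all finite paths does not settle which infinite paths have an input. That
question, and the amount of splitting needed to answer it by condition (ii), is
the subject of Theorems \ref{main} and \ref{lower}. We have not found these
results, or the spine number, in the literature.

The device in Lemma \ref{compute} of describing terms by sets of labelled paths
in MSO is used by L\"oding and Thomas \cite{LT24} for a different decision
problem.

\section{Conclusion and Future Work}
\label{concl}

We have extended the characterization of termination by loop goals and chains of
substitutions to all general logic programs under Prolog's strategy, and to all
regular ground types over a finite signature. Negative tests on the input make
some case splitting unavoidable. In the worst case its exact cost is the spine
number of the type, and when that number is infinite an arbitrarily slow
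computable growth suffices.

Our construction calls general decision procedures. We have not analysed its
running time or implemented it, and an efficient method for computing the sets
$M_w$ would be the first step towards a practical tool. Types with non-ground
members and programs with tabling are not covered by our results.

\begin{thebibliography}{99}

\bibitem{CD94} H. Comon and C. Delor. Equational formulae with membership
constraints. {\em Information and Computation} 112(2):167--216, 1994.

\bibitem{GK93} R. Gl\"uck and A. V. Klimov. Occam's razor in metacomputation:
the notion of a perfect process tree. In {\em Static Analysis (WSA 1993)}, LNCS
724, Springer, 1993.

\bibitem{Hi52} G. Higman. Ordering by divisibility in abstract algebras. {\em
Proceedings of the London Mathematical Society} (3) 2:326--336, 1952.

\bibitem{LM87} J.-L. Lassez and K. Marriott. Explicit representation of terms
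defined by counter examples. {\em Journal of Automated Reasoning} 3:301--317,
1987.

\bibitem{Ll87} J. W. Lloyd. {\em Foundations of Logic Programming}. Second
edition, Springer, 1987.

\bibitem{LT24} C. L\"oding and W. Thomas. On the Boolean closure of
deterministic top-down tree automata. arXiv:2401.06596, 2024.

\bibitem{Ma96} E. Marchiori. On termination of general logic programs w.r.t.\
constructive negation. {\em Journal of Logic Programming} 26(1), 1996.

\bibitem{MPV20} F. Mesnard, \'E. Payet and G. Vidal. Concolic testing in CLP.
{\em Theory and Practice of Logic Programming} 20(5), 2020. arXiv:2008.00421.

\bibitem{Ra69} M. O. Rabin. Decidability of second-order theories and automata
on infinite trees. {\em Transactions of the American Mathematical Society}
141:1--35, 1969.

\bibitem{Ra72} M. O. Rabin. {\em Automata on Infinite Objects and Church's
Problem}. American Mathematical Society, 1972.

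\bibitem{SGSST10} P. Schneider-Kamp, J. Giesl, T. Str\"oder, A. Serebrenik and
R. Thiemann. Automated termination analysis for logic programs with cut. {\em
Theory and Practice of Logic Programming} 10(4--6), 2010. arXiv:1007.4908.

\bibitem{SD05} Y.-D. Shen and D. De Schreye. Termination analysis of general
logic programs for moded queries: a dynamic approach. arXiv:cs/0512055, 2005.

\bibitem{SDV09} Y.-D. Shen, D. De Schreye and D. Voets. Termination prediction
for general logic programs. {\em Theory and Practice of Logic Programming} 9(6),
2009. arXiv:0905.2004.

\bibitem{SYY03} Y.-D. Shen, J.-H. You, L.-Y. Yuan, S. S. P. Shen and Q. Yang. A
dynamic approach to characterizing termination of general logic programs. {\em
ACM Transactions on Computational Logic} 4(4), 2003.

\bibitem{Sh59} J. R. Shoenfield. On degrees of unsolvability. {\em Annals of
Mathematics} 69:644--653, 1959.

\bibitem{VD09} D. Voets and D. De Schreye. A new approach to non-termination
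analysis of logic programs. In {\em Logic Programming (ICLP 2009)}, LNCS 5649,
Springer, 2009.

\bibitem{VD11} D. Voets and D. De Schreye. Non-termination analysis of logic
programs with integer arithmetics. {\em Theory and Practice of Logic
Programming} 11(4--5):521--536, 2011.

\end{thebibliography}

\end{document}
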